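# When Neurons Fail, Count the Paths

Claude

*Autonomous unpublished manuscript*

*Abstract*—El Mhamdi and Guerraoui bounded the damage that faulty neurons can cause in a multilayer network by a quantity called the Forward Error Propagation, and derived from it a tight condition for fault tolerance. We give a short proof of the bound and of its tightness, both from a single identity: the output error is exactly a sum over the paths that leave a faulty neuron and reach the output through correct ones. Counting these paths gives the bound. Making all their correct neurons move along the same chord of the activation function gives tightness. The argument covers every depth, every choice of widths, every distribution of failures and every admissible activation function, for crashed and Byzantine neurons alike.

## I. Introduction

When a neural network is built in hardware, its neurons can break one by one, and there may be no opportunity to retrain it. Suppose the network has accuracy $\epsilon'$ while only $\epsilon\ge\epsilon'$ is required. How many failures does the margin $\epsilon-\epsilon'$ pay for?

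El Mhamdi and Guerraoui [1] answered with an explicit quantity, $Fep$. Their main result (Theorems 2 and 3 of [1]) says that failures move the output by at most $Fep$, that they are therefore tolerated when $Fep\le\epsilon-\epsilon'$, and that both statements are tight.

Their proof has three stages. The first treats a single layer, and obtains tightness from a limit argument with a case split. The second is an induction on depth, in which each neuron of the last layer is viewed as the output of a smaller network. The third supposes that the equality cases of all these smaller networks occur together, and appeals again to the limit argument. No network realizing these cases is exhibited. This step needs an argument, since the errors accumulated in one layer tend to saturate the next. Later work on random failures [2], [3] and on verification [4, Lemma 7] also propagates inequalities layer by layer. That method is short for the upper bound, but leaves tightness to be proved separately.

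We work with an equality instead. The output error is a sum over paths, and $Fep$ is what one gets by replacing each factor of each term by its largest possible value. The upper bound is then a count. For tightness, we choose the weights so that accumulation plays no role: every sum that is displaced at a neuron is displaced by the same amount. The proof needs no single-layer theorem, no chain of equality cases and no analysis beyond the definition of a supremum.

The ingredients of the identity are known. Summing errors over the paths of a computation is classical in rounding-error analysis [5]. Using chord slopes to make the chain rule exact for finite differences is the "rescale rule" of DeepLIFT [6]. The idea that a worst case has aligned signs, maximal weights and maximal errors is in [1]. What we add is the reading of $Fep$ as a path count and the single-chord construction. We know of no earlier explicit construction for the multilayer tightness claim.

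Section II sets up the model and resolves an ambiguity of [1] about the constant $C$. Section III is a warm-up on a single layer and is not used afterwards. Section IV contains the whole proof, with theorems numbered as in [1]. Section V gives two complements, and Section VI concludes.

## II. Model

### A. The Network

**Neural Computation.** Layer $0$ holds the coordinates of an input $\mathbf X\in[0,1]^d$. For $1\le l\le L$, layer $l$ has $N_l\ge1$ neurons. Layer $L+1$ is a single output node. Each node $v$ outside layer $0$ forms the sum

$$s_v=b_v+\sum_u w_{vu}\,y_u$$

over the nodes $u$ of the previous layer, where $y_u$ is the value of $u$. A neuron broadcasts $y_v=\varphi(s_v)$. The output node returns its sum, denoted $F_{neu}(\mathbf X)$. We write $W_l$ for the largest absolute weight of a synapse entering layer $l$ (this is $w_m^{(l)}$ in [1]).¹

**Activation Function.** As in [1], $\varphi$ is continuous and strictly increasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$, and the supremum of its chord slopes is finite:

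$$K=\sup_{a\in\mathbb R,\ h\ne0}\frac{\varphi(a+h)-\varphi(a)}{h}.$$

**Definition 1.** *(Approximation) A target is a continuous function $F:[0,1]^d\to[0,1]$. The network $\epsilon$-approximates $F$ if $|F-F_{neu}|\le\epsilon$ at every input.*

¹ In [1, footnote 4], biases come from an additional constant neuron in each layer. We count these neither in $N_l$ nor in $W_l$. Counting them would only enlarge the upper bound.

### B. Failures and Robustness

The *nominal* value of a neuron is its value on the same input when nothing fails.

**Definition 2.** *(Failures) A faulty neuron with nominal value $y$ broadcasts $y+\lambda$. A failure model specifies which errors $\lambda$ are allowed for each $y\in(0,1)$. A failure has distribution $(f_l)_{l=1}^L$ if layer $l$ contains $f_l\le N_l$ faulty neurons. The resulting output is denoted $F_{fail}$.*

**Assumption 1.** *(Bounded errors) The supremum $C$ of $|\lambda|$ over all allowed pairs $(y,\lambda)$ satisfies $0<C<\infty$.*

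| A faulty neuron sends | $C$ |
|---|---|
| $0$ (crash) | $1$ |
| any value within $B$ of the nominal one | $B$ |
| any value in $[0,B]$, where $B\ge1$ | $B$ |
| any value in $[-B,B]$ | $B+1$ |

In [1], $C$ is introduced as a bound on transmitted values but is used as a bound on errors.² The first three rows give exactly the formula printed there. In the last row, that formula is false with $B$ in place of $B+1$. Indeed, in a single layer with output weights $1$, a neuron sending $-B$ instead of $1/2$ moves the output by $B+1/2$, while the formula would give $B$. We prove the bound and its tightness for all four rows at once.

**Definition 3.** *(Robustness) Given $F$ and $\epsilon$, the network tolerates $(f_l)$ if $|F-F_{fail}|\le\epsilon$ at every input, for every allowed failure with that distribution.*

² The base case of [1, Theorem 2] writes the output error as $\sum w_i(y_i+\lambda_i)$, where it should be $\sum w_i\lambda_i$. The proof of [1, Lemma 2] explicitly takes $C$ as the largest error.

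## III. Single-Layer Neural Networks

With one layer, a path is just a synapse to the output, and the pattern of the general proof is already visible.

**Theorem 1.** *Let $0<\epsilon'\le\epsilon$. A single-layer $\epsilon'$-approximation tolerates $f$ crashes if $fW_2\le\epsilon-\epsilon'$. This is tight: whenever $fW_2>\epsilon-\epsilon'$ and $N_1\ge f$, some $\epsilon'$-approximation of some target has these parameters and does not tolerate $f$ crashes.*

*Proof:* **Upper bound.** Each crash removes from the output a term of absolute value at most $W_2$.

**Tightness.** Pick $y\in(0,1)$ with $fW_2\,y>\epsilon-\epsilon'$. Give every neuron input weights $0$, bias $\varphi^{-1}(y)$ and output weight $W_2$. Take $F\equiv0$ and set the output bias so that $F_{neu}\equiv-\epsilon'$. After $f$ crashes, the output is $-\epsilon'-fW_2\,y<-\epsilon$. ∎

## IV. Multilayer Networks and Byzantine Failures

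### A. Forward Error Propagation

The quantity defined in [1] is

$$Fep=\sum_{l=1}^{L}\Big(f_l\prod_{r=l+1}^{L}(N_r-f_r)\Big)\Big(C\,K^{L-l}\prod_{r=l+1}^{L+1}W_r\Big).\tag{1}$$

We have grouped its factors so that the first bracket counts paths and the second bounds what one path can carry.

**Theorem 2.** *For every network, every input and every failure with distribution $(f_l)$,*

$$|F_{fail}-F_{neu}|\le Fep.$$

*This is tight. Fix any activation function, failure model, widths and nonzero distribution $(f_l)$. For all $T>0$ and $0\le\theta<1$, there are a network with $Fep=T$ and a failure with that distribution such that $F_{fail}$ and $F_{neu}$ are constants differing by more than $\theta T$.*

*Proof:* **The identity.** Fix an input and a failure, and let $\delta_v$ be the change in the value of node $v$. At an input node it is $0$, and at a faulty neuron it is that neuron's error. At a correct neuron,

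$$\delta_v=k_v\sum_u w_{vu}\,\delta_u,\tag{2}$$

where $k_v\in[0,K]$ is the slope of the chord of $\varphi$ between the nominal sum and the new one ($k_v=0$ if they coincide). At the output node, (2) holds without the factor $k_v$.

Call *path* a sequence made of a faulty neuron, then one correct neuron from each later layer, then the output node. Starting from the output, substitute (2) until every term ends at a faulty neuron or at an input node. The latter terms vanish, so

$$F_{fail}-F_{neu}=\sum_{\text{paths }p}\lambda(p)\,k(p)\,w(p).\tag{3}$$

Here $\lambda(p)$ is the error of the first neuron of $p$, $k(p)$ is the product of the slopes at its correct neurons, and $w(p)$ is the product of its weights.

**Upper bound.** The number of paths starting in layer $l$ is the first bracket of (1). Each of their terms in (3) is, in absolute value, at most the second bracket.

**Tightness.** Since $C$ and $K$ are suprema, we can pick an allowed pair $(y,\lambda)$ and a chord from $a$ to $a+h$, of slope $k>0$, with

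$$\frac{|\lambda|}{C}\Big(\frac kK\Big)^{L-1}>\theta.\tag{4}$$

Exchanging the ends of the chord if necessary, we give $h$ the sign of $\lambda$. Choose any $f_l$ neurons of each layer $l$ to be faulty, and let $m$ be the first layer containing one. Put

$$D_m=f_m\lambda,\qquad D_l=f_l\lambda+(N_l-f_l)\,kh\quad(m<l\le L).$$

These numbers are nonzero and have the sign of $h$. Define the network as follows.

- Synapses entering layers $1,\dots,m$ have weight $0$, so nothing depends on the input.
- For $m\le l<L$, all synapses from layer $l$ to layer $l+1$ have weight $h/D_l>0$.
- All synapses to the output have the same positive weight. As $Fep$ is a positive multiple of this weight, we can choose it so that $Fep=T$.
- Biases are set, from left to right, so that the nominal sum is $a$ at every correct neuron and $\varphi^{-1}(y)$ at every faulty one.

Let each faulty neuron send $y+\lambda$. The values of layer $m$ change by $D_m$ in total. Whenever a layer $l<L$ changes by $D_l$ in total, each correct neuron of layer $l+1$ sees its sum go from $a$ to $a+h$, so that layer changes by $D_{l+1}$ in total. Hence every slope on every path equals $k$.

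All terms of (3) now have the same sign. By (4), each exceeds in absolute value $\theta$ times the corresponding second bracket of (1). Their sum therefore exceeds $\theta\,Fep$ in absolute value. ∎

If the suprema $C$ and $K$ are attained, taking $|\lambda|=C$ and $k=K$ gives an error of exactly $Fep$. The zero weights are only a convenience. They do not contribute to (1), and they may be replaced by arbitrary weights if the biases are tuned, and the error measured, at one chosen input.

### B. Tight Bound on Neuron Failures

**Theorem 3.** *Let $0<\epsilon'\le\epsilon$. Any $\epsilon'$-approximation of a target $F$ tolerates every distribution $(f_l)$ such that*

$$Fep\le\epsilon-\epsilon'.$$

*This is tight. Fix any activation function, failure model, widths and nonzero distribution $(f_l)$. For every $T>\epsilon-\epsilon'$, some $\epsilon'$-approximation of some target has $Fep=T$ and does not tolerate $(f_l)$.*

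*Proof:* **Upper bound.** By Theorem 2, $|F-F_{fail}|\le\epsilon'+Fep\le\epsilon$.

**Tightness.** Take the network of Theorem 2 with $\theta=(\epsilon-\epsilon')/T$, and let $\sigma$ be the sign of $F_{fail}-F_{neu}$. Set the output bias so that $F_{neu}\equiv\sigma\epsilon'$. This changes neither $Fep$ nor $F_{fail}-F_{neu}$.³ The network $\epsilon'$-approximates $F\equiv0$, yet $|F_{fail}|>\epsilon'+\theta T=\epsilon$. ∎

³ Even without an output bias, $Fep$ cannot be replaced by $\theta\,Fep$ in the condition for any $\theta<1$. Scale the output weights so that $F_{neu}\equiv1/2$, and take $\epsilon'\le1/2$, $F\equiv1/2-\sigma\epsilon'$ and $\epsilon=\epsilon'+\theta\,Fep$.

## V. Applications

The proof of the main result is complete. The first application below explains why tightness has the form given in Theorem 2, and the second reuses the path count.

### A. Prescribed Weights

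Theorem 2 lets us choose the weights and allows a factor $\theta<1$. To see that neither freedom can be dropped in general, we compute the exact worst case when the $W_l$ are imposed. For $t\ge0$, let

$$\omega(t)=\max_a\big(\varphi(a+t)-\varphi(a)\big).$$

The maximum exists because the difference is continuous, nonnegative and tends to $0$ as $a\to\pm\infty$. The function $\omega$ is nondecreasing.

**Proposition 1.** *Suppose all errors $|\lambda|\le C$ are allowed. Among networks with given $\varphi$, $(N_l)$ and $(W_l)$, the largest output error under the distribution $(f_l)$ is $E_{L+1}$, where*

$$E_1=0,\qquad E_{l+1}=W_{l+1}\big(f_l\,C+(N_l-f_l)\,\omega(E_l)\big).$$

*Proof:* The sums of layer $1$ do not move. If those of layer $l$ move by at most $E_l$, its correct neurons move by at most $\omega(E_l)$ and its faulty ones by at most $C$. The sums of layer $l+1$ then move by at most $E_{l+1}$.

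For equality, fix an input and give every synapse entering layer $l$ the weight $W_l$. For $l\le L$, use the biases to place the nominal sums of layer $l$ at a point attaining $\omega(E_l)$. If every error is $+C$, each step above is an equality. ∎

For the sigmoid $\varphi(x)=1/(1+e^{-4Kx})$, the derivative is even and decreases with $|x|$. The best interval is thus centered at $0$, and $\omega(t)=\tanh(Kt)$. With $L=2$ and $(f_1,f_2)=(1,0)$, we get

$$E_3=N_2W_3\tanh(KCW_2),\qquad Fep=N_2W_3\,KCW_2.$$

For positive $W_2$ and $W_3$, the ratio $E_3/Fep$ is always below $1$, and it approaches $1$ only as $W_2\to0$. So, for the sigmoid, the tightness claim of [1] can hold only as a supremum over networks, which is what Theorem 2 proves.

### B. Reduced Precision

Suppose every neuron of layer $l$ adds a rounding error of size at most $\lambda_l$ to the value it actually computes. Then (2) holds at every neuron with this error added, so paths may start at any neuron and pass through any neurons. There are $\prod_{r=l}^LN_r$ such paths from layer $l$, and the same count gives

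$$|F_{fail}-F_{neu}|\le\sum_{l=1}^L\lambda_l\,K^{L-l}\prod_{r=l}^{L}N_r\,W_{r+1}.$$

This is the inequality of [1, Theorem 5].

## VI. Concluding Remarks

Identity (3) accounts for each factor of $Fep$. In particular, $N_r-f_r$ appears in place of $N_r$ because a faulty neuron overwrites whatever error reaches it. The identity also shows where a given network can do better than the worst case: its paths may cancel, carry less than the maximal weight, or cross saturated neurons. In a sparse or convolutional network, one may simply count only the paths whose synapses exist.
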